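# A Version Space Normal Form: Decidable Generality for Effective And-Or Languages

Claude

*Autonomous unpublished manuscript*

**Keywords:** Induction, version space, generality order, normal forms, context-free grammars, Horn clauses.

**Abstract.** The version space strategy needs to know when one hypothesis is more general than another. For context-free grammars, Horn programs and first-order formulas this relation is undecidable, and the usual remedies give up either some concepts or some true comparisons. We show that neither loss is necessary in a representation language that has decidable matching, constants for true and false, and computable, length-increasing operations of conjunction and disjunction. Every such language has a decidable sublanguage that expresses all its concepts and on which generality is decidable. This covers conjunctive grammars, context-sensitive grammars, function-free Horn programs, and first-order logic on finite structures. Context-free grammars over two or more letters have no such sublanguage, and we determine exactly which connectives, together with the constants, guarantee one. Where generality was originally undecidable, translation into the sublanguage is necessarily uncomputable. Finally, if the set of names need only be recursively enumerable, the context-free languages have a notation with decidable generality that doubles description length, up to an additive constant. The factor of two is optimal in the worst case.

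## 1. Introduction

The problem studied here comes from VanLehn and Ball's (1987) attempt to apply Mitchell's (1982) version space strategy to context-free grammars. They met two obstacles. The version space is infinite, and the relation Generalizes, which orders it, is undecidable. They removed the first by admitting only *reduced* grammars, in which every rule is needed for some example. They avoided the second by replacing Generalizes with a syntactic test that misses some true comparisons. They left open whether restricting the grammars might make Generalizes itself decidable, and they proposed carrying their methods over to And-Or graphs and Horn clauses.

Reducedness is attractive because it discards grammars without discarding languages. This suggests a general question. Can the undecidability of Generalizes also be removed by discarding expressions, while keeping every concept?

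- Given:
  - a representation language in which one can decide whether an expression matches an instance,
- Find:
  - a decidable set of its expressions,

  such that

  - every concept of the original language has an expression in the set, and
  - Generalizes is decidable for members of the set.

We call such a set a *transparent normal form*.

For context-free grammars over two or more letters, there is none. Generalizes also stays undecidable among the reduced grammars for a single presentation, and the set of most general reduced grammars cannot be computed.

One might expect richer languages to be worse. Our main result, Theorem 4, shows the opposite. **Every language with decidable matching, the two constants, and computable, length-increasing AND and OR has a transparent normal form.** For example, there is a decidable set of Datalog programs that expresses every Datalog query of a given schema and arity, and on which containment is decidable. The normal form is one explicit formula, assembled from Mitchell's boundaries. Two normal expressions are compared by running them on finitely many instances, and every true comparison is a propositional tautology. These results concern computability, and we make no claim that the resulting inducer is fast.

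Earlier work in learning has usually kept the expressions and weakened the order. Examples are subsumption of clauses (Plotkin, 1970), the FastCovers relation of VanLehn and Ball, and structural containment of grammars (Giordano, 1994). Hirsh, Mishra and Pitt (2004) dispense with boundary sets instead.

The closest results come from computability theory. Friedberg (1958) listed the recursively enumerable (r.e.) sets without repetition, which makes *equality* decidable. Stephan and Teutsch (2014), following a question of Kummer, showed that *inclusion* is undecidable in every left-r.e. numbering of all the left-r.e. sets. Odintsov and Selivanov (1989) showed that Boolean algebras with co-r.e. equality have computable copies, while co-r.e. partial orders need not (Cholak, Dzhafarov, Schweber & Shore, 2012). Jaakkola (2022) notes that first-order logic has a decidable fragment that is expressively complete on finite structures and has decidable finite satisfiability.[^1] That amounts to comparing expressions with the single concept FALSE. Our construction decides all comparisons, stays inside the given language, and uses no negation, which Horn programs lack.

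Section 2 fixes terminology. Section 3 proves the negative results for context-free grammars. Section 4 presents the normal form, and Section 5 derives an Update algorithm from it. Section 6 measures the cost in description length.

[^1]: The abstract of that note also states that no such fragment can be effectively closed under conjunction. If 'fragment' means an arbitrary decidable set of sentences, that statement conflicts with the construction in Appendix 4. We do not rely on it.

## 2. Terminology

### 2.1 Representation languages

**Definition 1** An *effective representation language* consists of

- a decidable set of expressions over a finite alphabet, computably listed as $g_1,g_2,\dots$;
- a computable list $w_1,w_2,\dots$ of instances, without repetition; and
- an algorithm that decides whether an expression matches an instance.

We write $W_s=\{w_1,\dots,w_s\}$. The *concept* $L(g)$ is the set of instances matched by $g$. Generalizes$(g,h)$ means $L(g)\supseteq L(h)$. Expressions with the same concept are *equivalent*.

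**Definition 2** An effective representation language is an *And-Or language* if it has expressions TRUE and FALSE, matching all instances and none, and computable operations $\wedge$ and $\vee$ with

$$L(g\wedge h)=L(g)\cap L(h),\qquad L(g\vee h)=L(g)\cup L(h).$$

Each operation must return an expression longer than either argument.

The length condition is used only to make the normal form recognizable. In the following examples it is automatic or can be met by adding useless rules.

- Formal $\wedge,\vee$ combinations of context-free grammars, which we call *And-Or grammars*.
- Conjunctive grammars (Okhotin, 2001), which allow conjunction inside rules.
- Context-sensitive grammars.
- Datalog programs, that is, function-free Horn programs, with a fixed input schema and goal arity. An instance is a finite database with a tuple of its elements.
- First-order sentences over a fixed finite vocabulary. An instance is a finite structure.

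Once the alphabet or vocabulary is rich enough, Generalizes is undecidable in all five (Hopcroft & Ullman, 1979; Shmueli, 1993; Trakhtenbrot, 1950).

For grammars, the instances are the nonempty strings over a fixed alphabet $\Sigma$ with at least two letters, listed by length. Some proofs use larger alphabets. They transfer to $\Sigma$ by coding letters as distinct blocks of equal length. Indeed, one can decide whether a context-free grammar generates only sequences of blocks, and grammars can be coded and decoded effectively.

### 2.2 Normal forms and biases

**Definition 3** A *transparent normal form* is a decidable set of expressions that contains an equivalent of every expression, and on which Generalizes is decidable.

The definition does not ask for an algorithm that translates expressions into normal form. An inducer is given examples, and it can work with normal expressions from the start.

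A *presentation* $P$ is a finite set of instances marked positive or negative. It is a presentation *of* $L$ if its marks agree with $L$.

**Definition 4** A *bias* is a computable function $B$ that assigns to each presentation a finite set of expressions consistent with it. The bias *retains* a concept $L$ if there are an expression $g$ for $L$ and a finite set $D\subseteq L$ such that $g\in B(P)$ for every presentation $P$ of $L$ that includes $D$.

Retention expresses least commitment: after enough positive evidence, a concept stays under consideration until it is refuted. The boundaries S and G of $B(P)$ are the sets of all its minimal and all its maximal members under Generalizes.

## 3. Context-free grammars have no transparent normal form

The difficulty in proving this is that a normal form need not come with a translation. We therefore use languages whose grammars can be recognized however they are written. Hopcroft (1969) discovered that some unbounded context-free languages have this property, and we need a uniform family of them.

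### 3.1 Languages whose grammars can be recognized

Let $\Gamma$ be an alphabet not containing $@$ or $c$. For $R\subseteq\Gamma^*$, put

$$E(R)=\{\,w\,@\,c^{|w|}: w\in R\,\}.$$

If $R$ is regular, then $E(R)$ is context-free.

**Lemma 1** Given a context-free grammar $g$, a finite automaton for $R$, and a finite set $D$ of strings, one can decide whether $L(g)\setminus D=E(R)\setminus D$.

The proof is in Appendix 1.

Fix a Turing machine $M$ that accepts the input $p\%i\%j$ exactly when program $p$ halts on the pair $(i,j)$. Here $p,i,j$ are binary strings. Accepting computations of $M$ can be written as strings over an alphabet $\Gamma$ so that a computation on input $x$ begins with $q_0x\#$, and so that the set $I$ of all other strings over $\Gamma$ is context-free (Hopcroft & Ullman, 1979, section 8.6). Put

$$E_x=E(q_0x\#\Gamma^*),\qquad U=I\,@\,c^*.$$

Then $E_x\subseteq U$ exactly when $M$ does not accept $x$. Hence

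$$\{x: E_x\subseteq U\}\ \text{is not r.e.}\tag{1}$$

**Theorem 1** If an r.e. set of context-free grammars contains a grammar for every context-free language over $\Sigma$, then Generalizes is undecidable on that set.

*Proof:* Suppose it is decidable, and fix a grammar $u$ in the set that generates $U$. Given $x$, enumerate the set until Lemma 1 identifies a grammar $g$ for $E_x$. Then Generalizes$(u,g)$ decides whether $E_x\subseteq U$, contrary to (1). ∎

### 3.2 Restricting comparisons to one version space does not help

An inducer only compares grammars that survive the same presentation. This weaker task is also impossible.

**Theorem 2** Let $B$ be a bias over context-free grammars that retains every infinite context-free language over $\Sigma$. No algorithm decides Generalizes$(g,h)$ given $P$ and $g,h\in B(P)$.

*Proof:* Suppose there is one. Let $B$ retain $U$ by means of the grammar $u$ and the finite set $D\subseteq U$. Given $x$, search for a presentation $P$ and a grammar $g$ such that

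1. $u,g\in B(P)$,
2. $L(g)\setminus D=E_x\setminus D$, and
3. Generalizes$(u,g)$.

These conditions can be tested in order. If the search succeeds, then $E_x\subseteq L(g)\cup D\subseteq U$.

Conversely, suppose $E_x\subseteq U$. The bias retains the infinite language $E_x\cup D$, say by means of $g$ and $D'$. The positive presentation $D\cup D'$ is a presentation of both $E_x\cup D$ and $U$, so the search succeeds. This contradicts (1). ∎

VanLehn and Ball call a grammar *simple* if it has no empty right sides, no right sides consisting of one nonterminal, and no useless nonterminals. It is *reduced* for $P$ if it is consistent with $P$ and no proper subset of its rules is. They prove that the reduced simple grammars for $P$ form a finite, computable set, up to renaming of nonterminals. This set is the *reduced version space*.

This bias retains every nonempty context-free language. Take a simple grammar for the language, and delete rules as long as the language is unchanged. For each remaining rule, put into $D$ a string that cannot be derived without it. The resulting grammar is simple, and it is reduced for every presentation of the language that includes $D$.

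Theorem 2 therefore answers the question in section 4.1 of their paper: Generalizes is undecidable on reduced grammars for a common presentation. The same section leaves room for an Update algorithm that never calls Generalizes. For the reduced version space, there is none.

**Theorem 3** The G set of the reduced version space cannot be computed from the presentation, even when all examples are positive.

*Proof:* Consider positive presentations that include all one-letter strings and some two-letter string. The grammar with rules $S\to SS$ and $S\to a$, for $a\in\Sigma$, is reduced for each of them. Their G sets therefore consist of the reduced grammars that generate $\Sigma^+$.

Suppose G were computable. Given a simple grammar $g$, search for such a presentation whose G set contains a subgrammar of $g$. Success implies $L(g)=\Sigma^+$. Conversely, if $L(g)=\Sigma^+$, the rule deletion argument above shows that the search succeeds. Thus the property $L(g)=\Sigma^+$ would be r.e. Its complement is r.e. too, so universality of context-free grammars would be decidable, which it is not. ∎

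## 4. The boundary normal form

Throughout this section, until 4.4, fix an And-Or language.

Comparing two expressions on a sample is unreliable in only one direction. A counterexample in the sample is conclusive, but an inclusion seen on the sample may fail later. We will build expressions for which every inclusion seen on the sample is true by construction.

### 4.1 The construction

Introduce a propositional variable $X_i$ for each expression $g_i$. An instance $w$ determines a truth assignment, which makes $X_i$ true exactly when $g_i$ matches $w$. We use the same letter for an instance and its assignment. A formula built from the variables with $\wedge$, $\vee$ and constants becomes an expression when $g_i$ is substituted for $X_i$. That expression matches exactly the instances that satisfy the formula.

For arbitrary assignments $\sigma$ and $\tau$, write $\sigma\le_d\tau$ if each of $X_1,\dots,X_d$ that is true in $\sigma$ is true in $\tau$. The relation $\le_0$ always holds.

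Given $s\ge1$ and $F\subseteq W_s$, regard $F$ as positive and $W_s\setminus F$ as negative. For $d\ge0$, define

$$S_d=\bigvee_{u\in F}\ \bigwedge_{\substack{i\le d\\ u\in L(g_i)}}X_i,\qquad\quad G_d=\bigwedge_{v\in W_s\setminus F}\ \bigvee_{\substack{i\le d\\ v\notin L(g_i)}}X_i .$$

Empty conjunctions are TRUE and empty disjunctions are FALSE. Equivalently:

- $\sigma$ satisfies $S_d$ when $u\le_d\sigma$ for some positive $u$.
- $\sigma$ satisfies $G_d$ when $\sigma\le_d v$ for no negative $v$.

Among And-Or combinations of $g_1,\dots,g_d$, the formula $S_d$ is the most specific one covering the positives, and $G_d$ is the most general one excluding the negatives. They are Mitchell's boundaries for that finite language whenever its version space is nonempty. We use them even when it is empty.

**Definition 5** The pair $(s,F)$ is *admissible* if there are no $u\in F$ and $v\in W_s\setminus F$ with $u\le_s v$. The *boundary normal form* consists of the expressions obtained, with a fixed bracketing, from the formulas

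$$N[s,F]=(S_0\wedge G_1)\vee(S_1\wedge G_2)\vee\dots\vee(S_{s-1}\wedge G_s)$$

for admissible $(s,F)$.

As $d$ grows, $S_d$ shrinks and $G_d$ expands. The formula accepts an instance if it enters G no later than it leaves S.[^2]

**Theorem 4** In every And-Or language, the boundary normal form is a transparent normal form. Moreover, for admissible pairs $(s,F)$ and $(t,F')$, the following are equivalent:

1. $N[t,F']$ Generalizes $N[s,F]$.
2. Every instance in $W_{\max(s,t)}$ matched by $N[s,F]$ is matched by $N[t,F']$.
3. $N[s,F]\rightarrow N[t,F']$ is a propositional tautology.

[^2]: Deciding by which of two events comes first is Rosser's (1936) device. Alternating joins and meets are also used to lift orderings in the theory of projective lattices (Freese & Nation, 1978). The point here is that a formula built from too small a sample can still be compared exactly with all the others.

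### 4.2 Proof of Theorem 4

Write $T_d$ for the term $S_{d-1}\wedge G_d$. We use two immediate facts.

- If $\sigma\le_d\tau$ and $\sigma$ satisfies $S_d$, $G_d$ or $T_d$, then $\tau$ satisfies the same formula.
- $S_{d+1}$ implies $S_d$.

The first lemma says that a normal expression fits its sample.

**Lemma 2** If $(s,F)$ is admissible, then the members of $W_s$ that satisfy $N[s,F]$ are exactly those of $F$.

*Proof:* A negative instance $v$ fails every $G_d$, because $v\le_d v$. A positive instance satisfies $S_{s-1}$ for the same reason, and it satisfies $G_s$ by admissibility. ∎

The second lemma says that comparison on the sample is never misleading.

**Lemma 3** In Theorem 4, condition 2 implies condition 3.

*Proof:* Write $N=N[s,F]$ and $N'=N[t,F']$, and use primes for the parts of $N'$. Assume condition 2. Let $\sigma$ be any assignment that satisfies a term $T_d$ of $N$, so $1\le d\le s$. We show that $\sigma$ satisfies $N'$.

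First suppose $s\le t$. Lemma 2 and condition 2 give $F\subseteq F'$. Thus $S_{d-1}$ implies $S'_{d-1}$, and $\sigma$ satisfies $S'_{d-1}$. If $\sigma$ failed $G'_d$, there would be a $v\in W_t\setminus F'$ with $\sigma\le_d v$. This $v$ would satisfy $T_d$, hence $N$, hence $N'$ by condition 2. That contradicts Lemma 2. So $\sigma$ satisfies $T'_d$, which is a term of $N'$ because $d\le t$.

Now suppose $s>t$. Lemma 2 and condition 2 give $W_t\setminus F'\subseteq W_s\setminus F$. Thus $G_d$ implies $G'_d$, and $\sigma$ satisfies $G'_d$. Since $\sigma$ satisfies $S_{d-1}$, there is a $u\in F$ with $u\le_{d-1}\sigma$. By Lemma 2 and condition 2, $u$ satisfies some term $T'_k$ with $k\le t$. There are two cases.

- If $k\le d-1$, then $u\le_k\sigma$, so $\sigma$ satisfies $T'_k$.
- If $k\ge d$, then $u$ satisfies $S'_{k-1}$ and hence $S'_{d-1}$. So does $\sigma$, which therefore satisfies $T'_d$. This is a term of $N'$ because $d\le k\le t$. ∎

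The third lemma says that no concept is lost. For $e\le s$, the pair $(s,L(g_e)\cap W_s)$ is admissible, since $X_e$ is true on its positives and false on its negatives. We call the corresponding normal expression the *shadow* of $g_e$ on $W_s$.

**Lemma 4** For every $e$ and all sufficiently large $s$, the shadow of $g_e$ on $W_s$ is equivalent to $g_e$.

*Proof:* The variables $X_1,\dots,X_e$ have finitely many patterns of truth values. Let $s\ge e$ be so large that every pattern shown by some instance is shown by a member of $W_s$. Given an instance $w$, choose $w'\in W_s$ with the same pattern.

Suppose $w\in L(g_e)$. Then $w'$ is positive, so $w$ satisfies $S_{e-1}$. Also, $X_e$ is true on $w$ and false on all negatives, so $w$ satisfies $G_e$. Thus $w$ satisfies $T_e$.

Suppose $w\notin L(g_e)$. Then $w'$ is negative, so $w$ fails $G_d$ for every $d\le e$. Also, $X_e$ is false on $w$ and true on all positives, so $w$ fails $S_{d-1}$ for every $d>e$. Thus $w$ fails every term. ∎

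We can now finish the proof. Condition 3 implies condition 1, which implies condition 2, and Lemma 3 closes the circle. Lemma 4 gives a normal equivalent of every expression.

By the length condition in Definition 2, the expression for $N[s,F]$ has length at least $s$. To recognize a normal expression of length $n$, it therefore suffices to try the finitely many admissible pairs with $s\le n$. To decide Generalizes for two normal expressions of length at most $n$, it suffices to compare them on $W_n$. This proves Theorem 4. ∎

The comparison makes at most $2n$ calls to the matching predicate. For And-Or grammars it takes time polynomial in $n$.

### 4.3 An illustration

Let the instances begin 'a', 'b', 'aa', 'ab', 'ba'. Let $g_1$ generate $a^*b$ and let $g_2$ generate $ba^*$. On the first four instances, $g_1$ matches 'b' and 'ab', while $g_2$ matches only 'b'. The sample suggests, wrongly, that $g_1$ Generalizes $g_2$.

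For the shadow of $g_2$ on $W_4$, the formulas simplify to $G_1=$ FALSE, $S_1=X_1$, $G_2=X_2$ and $S_2=X_1\wedge X_2$. The shadow is therefore equivalent to $X_1\wedge X_2$. It has been trimmed so that the apparent inclusion is true. When 'ba' enters the sample, $S_1$ becomes TRUE and the trimming disappears. Table 1 shows both stages.

*Table 1.* Shadows of two grammars, after simplification.

| Sample | Shadow of $g_1$ | Shadow of $g_2$ | Order on the sample, and in fact |
|---|---|---|---|
| $W_4$ | $g_1$ | $g_1\wedge g_2$ | the first is more general |
| $W_5$ | $g_1$ | $g_2$ | incomparable |

In general one cannot tell when a shadow has reached its final meaning. Lemma 3 makes it unnecessary to know.

### 4.4 Which assumptions are needed?

The two connectives in Theorem 4 are exactly what a general guarantee requires.

**Theorem 5** For a finite set $C$ of Boolean connectives, the following are equivalent:

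1. Every effective representation language with TRUE, FALSE, and computable, length-increasing operations for the connectives in $C$ has a transparent normal form.
2. AND and OR are both definable from $C$ and the constants.

*Proof:* Theorem 4 shows that 2 implies 1. Suppose 2 fails. By Post's (1941) classification of the closed classes containing both constants, one of three cases holds. Apart from constants, the members of $C$ are all disjunctions of variables, or all conjunctions of variables, or all affine functions modulo 2.

In the first case, context-free grammars violate 1, by Theorem 1. In the second, let each context-free grammar denote the complement of its language. This only reverses Generalizes, so Theorem 1 applies again.

In the third case, take as expressions the formal sums modulo 2 of symbols for TRUE, $U$ and the languages $E_x$. A sum can be lengthened by adding a symbol twice. These sets are linearly independent: the string $c$ lies only in TRUE, the string $@c$ lies only in TRUE and $U$, and the $E_x$ are nonempty and disjoint. An expression therefore denotes $E_x$ exactly when it cancels down to that one symbol. The proof of Theorem 1 now applies, with this test in place of Lemma 1. ∎

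Decidable matching cannot be dropped either. Unrestricted grammars have AND and OR, but two known results rule out a transparent normal form for them. Lachlan (1968) showed that every $\Sigma^0_3$ Boolean algebra is the lattice of r.e. supersets of some r.e. set, modulo finite sets. Feiner's (1970) theorem, relativized, gives a $\Sigma^0_3$ Boolean algebra with no $0''$-computable copy.

Suppose inclusion were decidable on a list of all r.e. sets. Then $0'$ could compute unions, intersections and the covering relation from the order alone. Two sets differ finitely exactly when a finite chain of coverings leads from their intersection to their union, and $0''$ could decide this. Each of Lachlan's lattices would then have a $0''$-computable copy, a contradiction.

Thus, in the Chomsky hierarchy, regular and context-sensitive grammars have transparent normal forms, while context-free and unrestricted grammars do not.

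## 5. An Update algorithm for the true generality order

Any bias $B$ over an And-Or language can be moved into the normal form. Like VanLehn and Ball's algorithm, the procedure stores the presentation. On receiving an example, it does the following.

1. Add the example to $P$ and compute $B(P)$.
2. Find the least $s\ge1$ such that $W_s$ contains the instances of $P$ and $B(P)\subseteq\{g_1,\dots,g_s\}$.
3. Replace each member of $B(P)$ by its shadow on $W_s$.
4. Replace each shadow by the first normal expression equivalent to it. Call the resulting set $B^*(P)$.
5. Return the minimal and maximal members of $B^*(P)$.

**Theorem 6** For every bias $B$ over an And-Or language, $B^*$ is a bias whose Generalizes relation and boundaries are computable. It satisfies $|B^*(P)|\le|B(P)|$, and the map from $B(P)$ onto $B^*(P)$ preserves Generalizes. It retains every infinite concept that $B$ retains.

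*Proof:* Theorem 4 makes steps 4 and 5 effective. By Lemma 2, a shadow agrees with its original on $W_s$, so it is consistent with $P$. By Lemma 3, an inclusion between originals then holds between their shadows.

Suppose $B$ retains an infinite concept $L$ by means of $g$ and $D$. By Lemma 4, the shadows of $g$ denote $L$ from some $s_0$ on. Choose $w_j\in L$ with $j\ge s_0$. For every presentation $P$ of $L$ that includes $D\cup\{w_j\}$, we have $g\in B(P)$ and $s\ge s_0$. Hence $B^*(P)$ contains the first normal expression for $L$. ∎

Take $B$ to be the reduced version space, viewed inside the And-Or grammars. We obtain a finite version space that retains every infinite context-free language and has computable boundaries in the true generality order. Its members are And-Or combinations of grammars, and some may denote languages that are not context-free. By Theorem 2, no bias made of plain context-free grammars can combine this retention with a computable order.

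## 6. The cost in description length

Lemma 4 gives no bound on $s$. No other construction could supply one.

**Theorem 7** Suppose Generalizes is undecidable in an effective representation language. For any transparent normal form, no computable function of $g$ bounds the length of the shortest normal equivalent of $g$.

*Proof:* Suppose there is such a bound. Given $g$, list the normal expressions within it. Run through the instances, discarding each expression that disagrees with $g$, until the survivors are all equivalent to one another. This test is decidable, and it eventually succeeds because every incorrect expression is eventually discarded. A correct expression always survives, so the survivors are equivalent to $g$. Translating two expressions in this way decides Generalizes for them. ∎

The proof depends on being able to finish listing the short normal expressions. If we only ask to enumerate them, and allow a new notation, the cost falls sharply.

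**Definition 6** A *notation* for a class of concepts is an r.e. set of binary strings, called *names*, with a map $x\mapsto M_x$ onto the class and an algorithm that decides $w\in M_x$ for every name $x$. It is *ordered* if an algorithm decides $M_x\subseteq M_y$ for all names $x,y$. The algorithms need not halt on strings that are not names.

**Theorem 8** Suppose the concepts of an effective representation language include the empty set and are closed under union and under finite changes. Then they have an ordered notation in which $L(g_e)$ has a name of at most $2\log_2e+O(1)$ bits.

The proof, in Appendix 2, is a priority construction in the tradition of Friedberg (1958). If expressions are coded in binary and listed by length, an $n$-bit expression receives a name of at most $2n+O(1)$ bits.

The theorem applies to context-free grammars, and the notation names exactly the context-free languages. So the obstacle in Theorem 1 comes from describing these languages by grammars. By that theorem, no algorithm converts the new names back into grammars.

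The factor of two cannot be improved in general.

**Theorem 9** There is a computable list $g_1,g_2,\dots$ of all context-free grammars over $\Sigma$, with repetitions, that has the following property. For every ordered notation for the context-free languages there is a constant $k$ such that, for infinitely many $e$, every name of $L(g_e)$ has at least $2\log_2e-k$ bits.

The proof is in Appendix 3.

## 7. Conclusions

Undecidable generality is usually blamed on excessive expressive power, and the usual cure is to express less. For And-Or languages, Theorem 4 shows that every concept can be kept. It also supplies what VanLehn and Ball sought in FastCovers, a syntactic substitute for Generalizes. On the boundary normal form, propositional implication is such a substitute, and it misses nothing.

Context-free grammars admit no such restriction. They can be repaired by adding conjunction, as in Theorem 6, or by naming the same languages differently, as in Theorem 8.

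What is lost is effective translation. A user who supplies an arbitrary expression can be given a sequence of normal expressions that is eventually equivalent to it, but cannot in general be told when that point has been reached. This matters for a query optimizer, whose input is an expression. It matters less for an inducer, whose hypotheses are provisional in any case. Whether the construction can be made practical for large pools of hypotheses remains open.

## Appendix 1. Proof of Lemma 1

Replace $g$ by a grammar for $L(g)\setminus D$, and remove from $R$ the finitely many $w$ with $w@c^{|w|}\in D$. We may then assume that $D$ is empty. The case where $L(g)$ is empty is decidable, so assume it is not.

First test whether $L(g)\subseteq\Gamma^*@c^*$. This is decidable because the right side is regular. Next test whether every string of $L(g)$ has as many $c$'s as letters from $\Gamma$. This is decidable by Parikh's theorem, which effectively describes the letter counts as a semilinear set. If either test fails, the answer is no. Otherwise $L(g)=E(Q)$ for some $Q\subseteq\Gamma^*$, and it remains to compute $Q$.

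Put $g$ in Chomsky normal form without useless symbols. For each nonterminal $A$, fix terminal strings $\alpha,\beta$ with $S\Rightarrow^*\alpha A\beta$. There are two kinds of nonterminals.

- If $\alpha\beta$ does not contain $@$, every string derived from $A$ contains it exactly once.
- If $\alpha\beta$ contains $@$, the strings derived from $A$ lie all in $\Gamma^+$ or all in $c^+$. They also have a common length, since the two sides of $@$ must balance. So $A$ derives a finite set, which can be computed.

Substitute these finite sets for the nonterminals of the second kind. The remaining rules have the forms $A\to uA'$, $A\to A'v$ and $A\to @$, with $u\in\Gamma^+$ and $v\in c^+$. Erasing $c$ and $@$ gives a right-linear grammar for $Q$. Finally, test whether the regular languages $Q$ and $R$ are equal. ∎

## Appendix 2. Proof of Theorem 8

Write $L_e=L(g_e)$. The construction proceeds in stages, and stage $s$ decides which of the existing names match $w_s$.

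A name is either *active* for one index $e$, in which case it tries to copy $L_e$, or *retired*. Each name holds a *rank*. The active name for $e$ holds rank $2e$. On retiring, a name takes the least odd rank not yet used and keeps it forever.

Stage $s$ has three steps.

1. For each $e\le s$ that has no active name, create one, and let it agree with $L_e$ on $W_{s-1}$.
2. For existing names, write $x\sqsubseteq y$ if $M_x\cap W_{s-1}\subseteq M_y\cap W_{s-1}$. Process the names by increasing rank, giving each a bit $b(x)$ that says whether $w_s\in M_x$.
   - If an already processed $y\sqsubseteq x$ has $b(y)=1$, then $x$ is *forced* to take 1.
   - If an already processed $y\sqsupseteq x$ has $b(y)=0$, then $x$ is *forced* to take 0.
   - Otherwise, a name active for $e$ takes 1 exactly when $w_s\in L_e$, and a retired name takes 0.
3. Retire every active name that now disagrees with its language.

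**The notation is ordered.** Within a stage, the processed names always satisfy $b(x)\le b(y)$ whenever $x\sqsubseteq y$. Indeed, if this holds before $x$ is processed, transitivity prevents $x$ from being forced both ways, and the rule for $x$ preserves the property.

Consequently, the relation $\sqsubseteq$ between two names never changes once both exist, and it coincides with inclusion between their concepts. Running the construction enumerates the names and decides both matching and inclusion for them.

**Each index has fewer than $4e$ names.** Attach a fixed set $K_r$ to each rank that is ever used. For even $r$, let $K_r=L_{r/2}$. For odd $r$, let $K_r$ be the concept of its permanent holder.

Suppose the name $x$ for $e$ retires at stage $s$ because it was forced to take 1. Let $y$ be the first processed name with $y\sqsubseteq x$ and $b(y)=1$, and let $r<2e$ be its rank. The name $y$ was not itself forced, since a name forcing it would have been an earlier choice. So $M_y$ agrees with $K_r$ on $W_s$. Also, $M_x$ agrees with $L_e$ on $W_{s-1}$. It follows that $w_s$ is the *first* instance in $K_r\setminus L_e$.

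Symmetrically, if $x$ retires because it was forced to take 0, then $w_s$ is the first instance in $L_e\setminus K_r$ for some $r<2e$. Hence there are at most $2(2e-1)$ retirements for $e$. The last name for $e$ stays active forever and denotes $L_e$.

Write the $k$th name for $e$ as the binary numeral for $2e(e-1)+k$. Since $1\le k<4e$, these numerals are distinct and have at most $2\log_2e+O(1)$ bits.

**Every name denotes a concept of the original language.** Use induction on the final rank of the name. A name that never retires denotes some $L_e$.

Let $x$ retire with rank $r$. From some stage on, the holders of all smaller ranks are fixed. After that stage, $x$ takes 1 exactly when one of those holders $y$ with $y\sqsubseteq x$ takes 1. So $M_x$ differs finitely from a finite, possibly empty, union of sets $M_y$. These are concepts by the induction hypothesis. The closure assumptions then make $M_x$ a concept. ∎

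## Appendix 3. Proof of Theorem 9

The idea is to present $4^n$ apparent inclusions among $2\cdot2^n$ languages and refute them one at a time. Each refutation spoils a name.

Use the machine $M$ of Section 3.1. For binary strings $p,i,j$, define two languages.

- $Y_{p,i}$ is the regular language $q_0\,p\%i\%\{0,1\}^*\#\,\Gamma^*$.
- $Z_{p,j}$ consists of the string $@j$ and all strings of $\Gamma^+$, except the accepting computations of $M$ that lie in $q_0\,p\%\{0,1\}^*\%j\#\,\Gamma^*$.

The language $Z_{p,j}$ is the union of $I\cap\Gamma^+$ with a regular language, so a context-free grammar for it can be computed. For fixed $p$, all these languages are distinct. Moreover,

$$Y_{p,i}\subseteq Z_{p,j}\quad\text{exactly when }p\text{ does not halt on }(i,j).\tag{2}$$

Let $\hat p$ be a self-delimiting code for $p$. Place a grammar for $Y_{p,i}$ at the index with binary numeral $10\hat p0i$, and one for $Z_{p,j}$ at index $10\hat p1j$. Use the remaining indices to list all context-free grammars.

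Now fix an ordered notation. By Kleene's recursion theorem, we may define a program $p$ that uses its own code. On input $(i,j)$ with $|i|=|j|=n\ge1$, it runs the process below and halts if the process *releases* $(i,j)$. On other inputs it does not halt. The process depends on $n$, but not otherwise on the input. Call a name *short* if it has fewer than $2n$ bits.

The process first finds a finite set $D$ of strings on which the languages $Y_{p,i}$ and $Z_{p,j}$, for $i,j\in\{0,1\}^n$, are pairwise different. It then runs one round for each of the $4^n$ pairs $(i,j)$, in a fixed order.

1. Search for short names $x,y$ such that $M_x$ agrees with $Y_{p,i}$ on $D$, $M_y$ agrees with $Z_{p,j}$ on $D$, and $M_x\subseteq M_y$.
2. Release $(i,j)$.
3. Find a string in $Y_{p,i}\setminus Z_{p,j}$ and add it to $D$.

Step 3 terminates by (2), because the release makes $p$ halt on $(i,j)$.

Call a short name *viable* if it agrees on the current $D$ with one of the $2\cdot2^n$ languages. It can agree with at most one of them, and lost viability is never regained. The names $x$ and $y$ found in step 1 are viable. After step 3 they cannot both be viable, since $M_x\subseteq M_y$. Every completed round therefore destroys the viability of a short name.

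There are fewer than $4^n$ short names, so some round never finishes step 1. Its pair $(i,j)$ is never released, and (2) gives $Y_{p,i}\subseteq Z_{p,j}$. If both languages had short names, the search in step 1 would succeed. So one of them has no short name.

The index $e$ of that language has $n+|\hat p|+3$ binary digits. Every name for it therefore has at least $2n\ge2\log_2e-2(|\hat p|+3)$ bits. Different values of $n$ give different indices, which proves the theorem. ∎

## Appendix 4. Languages with negation

When negation is available, a nearest neighbor rule gives a normal form that is also closed under the connectives. This is a concrete counterpart of the theorem of Odintsov and Selivanov (1989). It applies in particular to first-order logic on finite structures.

**Theorem 10** An And-Or language with a computable, length-increasing negation has a transparent normal form that is closed under $\wedge$, $\vee$ and $\neg$.

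*Proof:* Let $a_s(\sigma,\tau)$ be the largest $d\le s$ such that $\sigma$ and $\tau$ agree on $X_1,\dots,X_d$. Let $r_s(\sigma)$ be the earliest $w\in W_s$ that maximizes $a_s(\sigma,w)$. We claim that

$$r_s(r_t(\sigma))=r_s(\sigma)\qquad\text{for }s\le t.\tag{3}$$

Put $v=r_t(\sigma)$, $m=a_t(\sigma,v)$ and $\ell=a_s(\sigma,r_s(\sigma))$, so that $m\ge\ell$. If $m\ge s$ or $m>\ell$, then $a_s(v,w)=a_s(\sigma,w)$ for all $w\in W_s$, and (3) follows. Otherwise $m=\ell<s$. The best agreement in $W_t$ is then already attained in $W_s$, so $v=r_s(\sigma)$. Also $r_s(v)=v$, because an earlier instance agreeing with $v$ on $X_1,\dots,X_s$ would have been chosen instead. This proves (3).

For $F\subseteq W_s$, the condition $r_s(\sigma)\in F$ is a Boolean function of $X_1,\dots,X_s$. Write it as an expression, padded with conjuncts TRUE to length at least $s$. Take the closure of these expressions under the three connectives. This set is decidable, since its members up to any given length can be generated in finitely many steps.

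By (3), a member of length at most $t$ has the same value on any instance $w$ as on $r_t(w)\in W_t$. Two such members can therefore be compared on $W_t$.

Finally, choose $s$ for $g_e$ as in Lemma 4. Every instance $w$ then agrees with $r_s(w)$ on $X_1,\dots,X_e$. So the expression for $F=L(g_e)\cap W_s$ is equivalent to $g_e$. ∎
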